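# A Short Proof of Existence and Uniqueness of Bayesian Routing Equilibria under a Curvature Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider non-atomic routing games in which a coordinated fleet and a population of selfish users act on private messages about a random state of the world, with finitely many states and messages. The link delays are non-negative, twice continuously differentiable, strictly increasing and convex. Ambrogio, Cianfanelli, Como and Frasca showed that there is a unique Bayesian equilibrium if, at all feasible flows, the fleet's flow on a link times the second derivative of the delay is less than twice the first derivative. We give a short elementary proof that yields existence and uniqueness together, uniqueness being understood almost surely. The proof requires only a non-strict bound, with the factor four in place of two.

## I. Introduction

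Routing games predict the traffic on a congested network from the route choices of its users. When all users are selfish and individually negligible, the prediction is the Wardrop equilibrium [14]. For increasing delays, this equilibrium minimizes a convex potential [4], and a potential remains available when the users hold private information on an uncertain network state [15].

A centrally routed fleet changes the picture, because its coordinator accounts for the delay that the fleet's vehicles impose on one another. Deterministic models of such mixed traffic are studied in [9], [11], [13]. Ambrogio, Cianfanelli, Como and Frasca [3] combine a fleet with private information. For finite sets of states and messages, and for smooth, strictly increasing, convex delays $\tau_e$, their main theorem gives a unique Bayesian equilibrium provided that

$$f_e\,\tau_e''(w,f_e+\bar f_e)<2\,\tau_e'(w,f_e+\bar f_e)\tag{1}$$

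for all links $e$, states $w$ and network flows $f,\bar f$. They obtain existence by applying Debreu's theorem [6] to an auxiliary two-player game. For uniqueness, they pass to a second auxiliary game, compare the Lagrange multipliers of two equilibria, and apply Rosen's criterion for diagonal strict concavity [12].

In this paper, we deduce both conclusions from one estimate on a single link. We take the fleet's flow and the *aggregate* flow as unknowns, and we count the optimality condition of the selfish users *three times*. On each link, the increment of the resulting operator is then a multiple of the increment of its argument, up to a relative error of at most $\sqrt8/3<1$. By the triangle inequality, a projected step along this operator shortens distances, and so it has exactly one fixed point.

Besides calculus and compactness, the proof uses only flow decomposition and two basic properties of Euclidean projections. It also allows "$<2$" in (1) to be replaced by "$\le4$". This admits the usual quartic Bureau of Public Roads (BPR) delays, for which (1) can fail.

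Section II recalls the model. Section III contains the proof and relates it to earlier arguments. Section IV concludes.

## II. Model

The model is that of [3]. We write $\Delta_{\mathcal I}$ for the simplex of probability vectors on a finite set $\mathcal I$.

### A. Transportation network

Consider a finite directed multigraph with link set $\mathcal E$, an origin $o$, and a destination $d\neq o$ that can be reached from $o$. Let $\mathcal P$ be the set of simple paths from $o$ to $d$. Let $A$ and $B$ be the link-path and node-link incidence matrices, and let $\nu$ equal $1$ at $o$, $-1$ at $d$, and $0$ at the other nodes. The fleet and the selfish population each have mass one. Set

$$\mathcal F=\{f\in\mathbb R_+^{\mathcal E}:Bf=\nu\},\qquad \mathcal F_0=A\Delta_{\mathcal P}\subseteq\mathcal F\cap[0,1]^{\mathcal E}.$$

The set $\mathcal F$ of network flows is unbounded if the graph has a directed cycle. However, every network flow is a sum of non-negative flows along simple paths from $o$ to $d$ and along cycles [1, Theorem 3.5]. Hence

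$$\text{for every } f\in\mathcal F \text{ there is } f^0\in\mathcal F_0 \text{ with } f^0\le f \text{ entrywise.}\tag{2}$$

The state of the world is a random variable $W$ with values in a finite set $\mathcal W$. In state $w$, link $e$ has delay $\tau_e(w,\phi)$ when its aggregate flow is $\phi$. Throughout the paper, each $\tau_e(w,\cdot):\mathbb R_+\to\mathbb R_+$ is $\mathcal C^2$, strictly increasing and convex. Primes denote derivatives in the flow. Note that $\tau_e'(w,\phi)\ge(\tau_e(w,\phi)-\tau_e(w,0))/\phi>0$ for $\phi>0$.

### B. Information

The fleet coordinator observes a message $M$, and a representative selfish user observes a message $\bar M$. These take values in finite sets $\mathcal M$ and $\bar{\mathcal M}$. The share of selfish users who observe $\bar m$ is

$$\bar\pi_{\bar m}(W,M)=\mathbb P(\bar M=\bar m\mid W,M).$$

Equilibria depend on the messaging mechanism only through the joint law of $(W,M,\bar M)$, which we allow to be arbitrary.

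### C. Bayesian equilibria

The coordinator chooses a map $x:\mathcal M\to\mathcal F$, which produces the random flow $X=x(M)$. The selfish users follow a map $y:\bar{\mathcal M}\to\Delta_{\mathcal P}$, which produces the $\mathcal F_0$-valued random flow

$$Z^y=\sum_{\bar m}\bar\pi_{\bar m}(W,M)\,Ay(\bar m)=\mathbf E[Ay(\bar M)\mid W,M].$$

Let $\mathcal X$ and $\mathcal Y$ be the sets of these maps, and let $\mathcal Z=\{Z^y:y\in\mathcal Y\}$. Given $(x,Z)\in\mathcal X\times\mathcal Z$, the cost of the fleet is

$$\Phi(x,Z)=\mathbf E\Big[\sum_eX_e\,\tau_e(W,X_e+Z_e)\Big].$$

The cost of path $p$ after a message $\bar m$ of positive probability is

$$c_p(\bar m)=\mathbf E\Big[\sum_eA_{ep}\,\tau_e(W,X_e+Z_e)\,\Big|\,\bar M=\bar m\Big].$$

**Definition 1.** A pair $(x,Z)\in\mathcal X\times\mathcal Z$ is a *Bayesian equilibrium* when both of the following hold.

1. The map $x$ minimizes $\Phi(\cdot,Z)$ over $\mathcal X$.
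2. We have $Z=Z^y$ for some $y\in\mathcal Y$ such that, for each $\bar m$ of positive probability, $y(\bar m)$ is supported on the paths $p$ that minimize $c_p(\bar m)$.

We identify random variables that agree almost surely, so uniqueness means that any two equilibria have the same $(X,Z)$ with probability one. If all pairs $(w,m)$ have positive probability, this is equality of the maps $x$ and $Z$ at every argument.

**Remark 1.** Our two conventions do not weaken the statement of [3].

First, flows on null events cannot be unique, in [3] or here. If $\mathbb P(M=m)=0$, then $x(m)$ is arbitrary. As for $Z$, take two parallel links with delay $\phi$ and two states, with $M=W$. Let $\bar\pi(w,m)$ be $(\frac12,\frac12)$ for $m=w$ and $(1,0)$ otherwise. For every $t\in[0,1]$, the choices $x\equiv(\frac12,\frac12)$, $y(1)=(t,1-t)$ and $y(2)=(1-t,t)$ give an equilibrium, and $Z^y_1=t$ on the null pairs.

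Second, admitting routes with repeated nodes would not change the equilibria. The link set of such a route properly contains that of a simple path, so the route is never faster than that path. If it were used, it would be strictly slower, since a link with positive flow has positive delay.

## III. Main Results

We first identify the equilibria with the fixed points of a map $T$. We then show that $T$ shortens distances, from which the theorem follows.

### A. Auxiliary fixed-point problem

The $\mathbb R^{\mathcal E}$-valued functions of $(W,M)$ form a finite-dimensional Euclidean space with inner product $\langle X,Y\rangle=\mathbf E[\sum_eX_eY_e]$. For pairs of such functions, we add the inner products of the two components, and we denote the norm by $\|\cdot\|$. Define

$$\mathcal X_0=\{x(M)\mid x:\mathcal M\to\mathcal F_0\},\qquad \mathcal K=\{(X,X+Z):X\in\mathcal X_0,\ Z\in\mathcal Z\}.$$

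Both sets are linear images of products of simplices, so they are non-empty, compact and convex.

Let $\Pi$ be the nearest-point projection onto $\mathcal K$. We use two standard properties [8, Theorem 1.5.5]: $\Pi$ does not increase distances, and for $U\in\mathcal K$,

$$\Pi(U-V)=U\iff\langle V,\tilde U-U\rangle\ge0\quad\forall\,\tilde U\in\mathcal K.\tag{3}$$

For $U=(X,F)\in\mathcal K$, write $\tau(F)$ and $X\tau'(F)$ for the random vectors with entries $\tau_e(W,F_e)$ and $X_e\tau_e'(W,F_e)$. Fix $\varepsilon>0$ such that $3\varepsilon\,\tau_e'(w,2)\le1$ for all $e$ and $w$, and set

$$G(U)=\big(X\tau'(F)-2\tau(F),\ 3\tau(F)\big),\qquad T(U)=\Pi\big(U-\varepsilon G(U)\big).$$

**Lemma 1.** *A pair $(x,Z)\in\mathcal X\times\mathcal Z$ is a Bayesian equilibrium if and only if $U=(X,X+Z)$ lies in $\mathcal K$ and $T(U)=U$.*

*Proof.* Let $F=X+Z$. For $z\ge0$, the function $\xi\mapsto\xi\,\tau_e(w,\xi+z)$ is strictly increasing on $\mathbb R_+$. By (2), a fleet flow outside $\mathcal X_0$ can therefore be replaced by a strictly cheaper one in $\mathcal X_0$. So the fleet's cost has the same minimizers over $\mathcal X_0$ as over all fleet flows. The same function is convex, with second derivative $2\tau_e'+\xi\tau_e''\ge0$. Hence condition 1 holds if and only if $X\in\mathcal X_0$ and

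$$\langle\tau(F)+X\tau'(F),\tilde X-X\rangle\ge0\qquad\forall\,\tilde X\in\mathcal X_0.\tag{4}$$

Since $\tau(F)$ is a function of $(W,M)$, every $y\in\mathcal Y$ satisfies

$$\langle\tau(F),Z^y\rangle=\mathbf E\big[\tau(F)\cdot Ay(\bar M)\big]=\sum_{\bar m}\mathbb P(\bar M=\bar m)\sum_py_p(\bar m)\,c_p(\bar m),$$

where $\bar m$ ranges over the messages of positive probability. With $F$ fixed, this is minimal in $y$ exactly when each such $y(\bar m)$ is supported on cheapest paths. Hence condition 2 is equivalent to

$$\langle\tau(F),\tilde Z-Z\rangle\ge0\qquad\forall\,\tilde Z\in\mathcal Z.\tag{5}$$

Finally, let $U\in\mathcal K$. For any $\tilde U=(\tilde X,\tilde X+\tilde Z)\in\mathcal K$, the definition of $G$ gives

$$\langle G(U),\tilde U-U\rangle=\langle\tau(F)+X\tau'(F),\tilde X-X\rangle+3\,\langle\tau(F),\tilde Z-Z\rangle.$$

One may take $\tilde Z=Z$ or $\tilde X=X$, so this is non-negative for all $\tilde U$ if and only if both (4) and (5) hold. By (3), it is non-negative for all $\tilde U$ if and only if $T(U)=U$. ∎

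### B. Contractivity

The curvature bound is used only in the next lemma.

**Lemma 2.** *Suppose that*

$$f_e\,\tau_e''(w,f_e+\bar f_e)\le4\,\tau_e'(w,f_e+\bar f_e)\qquad\forall\,e\in\mathcal E,\ w\in\mathcal W,\ f,\bar f\in\mathcal F_0.\tag{6}$$

*Then $\|T(\tilde U)-T(U)\|<\|\tilde U-U\|$ for all distinct $U,\tilde U\in\mathcal K$.*

*Proof.* Write $U=(X,F)$. Fix a link $e$ and a value $(w,m)$ of $(W,M)$ with positive probability. Let $u=(a,b)$ and $g$ be the corresponding components, in $\mathbb R^2$, of $\tilde U-U$ and $G(\tilde U)-G(U)$. Put

$$s=\int_0^1\tau_e'(w,F_e+tb)\,dt,\qquad r=\int_0^1(X_e+ta)\,\tau_e''(w,F_e+tb)\,dt.$$

The segment from $U$ to $\tilde U$ stays in $\mathcal K$, so (6) applies along it. With $\tau_e''\ge0$, this gives $0\le r\le4s$, that is, $|r-2s|\le2s$. Also $3\varepsilon s\le1$, because $F_e+tb\le2$ and $\tau_e'$ is non-decreasing.

By the fundamental theorem of calculus,

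$$g=(sa+rb-2sb,\ 3sb)=3s\,u+\big(-2sa+(r-2s)b,\ 0\big).\tag{7}$$

The last vector has Euclidean length at most $2s(|a|+|b|)\le\sqrt8\,s|u|$. The triangle inequality then yields

$$|u-\varepsilon g|\le(1-3\varepsilon s)|u|+\sqrt8\,\varepsilon s|u|=\big(1-(3-\sqrt8)\,\varepsilon s\big)|u|.\tag{8}$$

If $u\ne0$, the aggregate flows $F_e$ and $F_e+b$ are not both zero, since otherwise both fleet flows would vanish too. In that case $s>0$, and so $|u-\varepsilon g|<|u|$. Since $U\ne\tilde U$, this happens for at least one choice of $e$ and $(w,m)$.

Square (8), sum over the links, and take expectations. As $\Pi$ does not increase distances, we obtain

$$\|T(\tilde U)-T(U)\|\le\big\|\tilde U-U-\varepsilon\big(G(\tilde U)-G(U)\big)\big\|<\|\tilde U-U\|.\qquad∎$$

### C. Existence and uniqueness

**Theorem 1.** *Let the sets of states and messages be finite. Let the delay functions be non-negative, $\mathcal C^2$, strictly increasing and convex, and let them satisfy (6). Then a Bayesian equilibrium exists, and its flows $(X,Z)$ are almost surely unique.*

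*Proof.* By Lemma 1, it suffices to show that $T:\mathcal K\to\mathcal K$ has exactly one fixed point. Lemma 2 rules out two distinct fixed points. It also shows that $T$ is continuous, so $\|T(U)-U\|$ attains its minimum on $\mathcal K$ at some $U^*$. If $T(U^*)\ne U^*$, then Lemma 2 gives

$$\|T(T(U^*))-T(U^*)\|<\|T(U^*)-U^*\|,$$

which contradicts minimality. ∎

Since $\mathcal F_0\subseteq\mathcal F$ and $\tau_e'\ge0$, condition (1) implies (6). Theorem 1 therefore contains [3, Theorem 1]. The separate existence result for convex delays without a curvature bound [3, Proposition 2] is neither used nor reproved here.

**Example 1.** Let every delay be a non-constant polynomial $\sum_{k=0}^5\alpha_k\phi^k$, with non-negative coefficients that may depend on the link and the state. For $0\le f_e\le\phi$,

$$f_e\,\tau_e''(w,\phi)\le\sum_{k=1}^5(k-1)\,k\,\alpha_k\phi^{k-1}\le4\,\tau_e'(w,\phi).$$

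Thus Theorem 1 applies on every network and for every finite information structure. This covers the BPR delays $\alpha_0+\alpha_4\phi^4$ with $\alpha_4>0$. For these, (1) already fails on two parallel links: at $f_e=1$ and $\bar f_e=0$, it would require $12\alpha_4<8\alpha_4$.

**Remark 2.** Apart from [3], the closest argument is that of Toso, Parise, Frasca and Kibangou [13] for the deterministic model, where a related condition is due to [11]. They combine the analogues of (4) and (5) with equal weights, prove strong monotonicity under an inequality equivalent to (1), and appeal to the theory of strongly monotone variational inequalities [8, Theorem 2.3.3].

Our proof starts from the same first-order conditions. It replaces the other two steps by identity (7), the triangle inequality and the minimization above. The unequal weights are what make such a crude estimate sufficient. With equal weights, (7) would become $g=su+(rb,0)$, and the same estimate would require $r<s$, whereas (1) gives only $r<2s$.

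**Remark 3.** The general devices used here are classical. Variational inequalities for mixed routing behavior appear in Harker [9]. Dafermos [5] obtained traffic equilibria as fixed points of a contracting projection step. The fixed-point argument in the proof of Theorem 1 is the standard proof of Edelstein's theorem on compact spaces [7]. Weighting the players is Rosen's idea [12], and related uniqueness conditions for atomic players are studied in [2], [10]. The contribution of this paper is the choice of variables and weight that leads to (7), and the weaker condition (6) that results.

## IV. Conclusion

We have given an elementary proof that a routing game between a fleet and selfish users, with finitely many states and private messages, has an almost surely unique Bayesian equilibrium. The result holds for non-negative, $\mathcal C^2$, strictly increasing and convex delays that satisfy (6), and it contains the main theorem of [3]. The network and the information structure enter only through the convex set $\mathcal K$ and the inner product, while the decisive estimate concerns one link at a time. The constant four was chosen to keep that estimate simple, and we do not claim that it is optimal.
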